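# Oracle estimation of conditional odds and risk ratios under arbitrarily rough random nuisances

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal learners for the conditional odds ratio (OR) and risk ratio (RR) match an oracle when the nuisance functions are smooth enough, and over Hölder classes some such requirement is unavoidable. We show that it can disappear when the data-generating distribution is drawn at random, even from an unknown law. In our model the covariate density, propensity score and outcome probabilities are unknown functions of a common multiscale random field. The field may be non-Gaussian and may have any positive smoothness. We determine the exact minimax rate for the conditional OR and RR. It has the same form as the known Hölder rate, but nuisance smoothness is replaced by an index of how regularly the law of the field varies across scales. This index is infinite for Matérn fields and for a nonparametric class of self-similar fields. For these fields, in every dimension and at every positive smoothness, an extrapolated Mantel–Haenszel estimator is asymptotically equivalent to the DR-learner that knows the true nuisances. The same method gives efficient root-$n$ estimators of the average treatment effect and of average odds and risk ratios. Neither estimator uses the law of the field or its exact smoothness.

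## 1 Introduction

Ge and Díaz (2026) extended the DR-learner (Kennedy, 2023) to conditional odds and risk ratios. They were motivated by settings in which the effect is smooth but the outcome probabilities are not. Their error bound contains the fourth power of the nuisance error, so it gives the oracle rate only when the nuisances can be estimated quickly.

Existing lower bounds suggest that little more is possible. Suppose there are $d$ covariates, the effect has smoothness $\gamma$, and the nuisances have smoothness $\beta$. Kennedy et al. (2024) showed, under conditions on the covariate density, that the minimax rate for the conditional risk difference is $n^{-\rho(2\beta)}$, where
$$
\rho(s)=\min\left\{\frac{1}{2+d/\gamma},\ \frac{2}{2+d/\gamma+d/s}\right\}. \tag{1}
$$
The first term is the oracle exponent. It is the minimum exactly when $s\ge s^*:=\gamma d/(2\gamma+d)$. Liu and Neykov (2026) study global losses, and Hou and Li (2026) show that a rough covariate density can slow the rate further. For average effects, root-$n$ estimation requires $2\beta\ge d/2$ (Robins et al., 2009). For the average log OR, a squared outcome-regression error is unavoidable when the nuisance estimators are black boxes (Jin and Syrgkanis, 2025).

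These are worst-case results. Following Rudolph et al. (2023), Ge and Díaz compare estimators in a different way, on hundreds of distributions drawn at random. We call the law of such a draw a *generator*. Their design raises a theoretical question: how much smoothness is needed when the distribution comes from a generator that the analyst does not know?

We make two contributions. First, we find the minimax rate for the conditional OR and RR over a nonparametric class of generators. It is $n^{-\rho(s)}$, where the *scaling index* $s$ measures how closely the cumulants of the underlying field follow power laws across scales. One can always take $s=2\beta$, which recovers the Hölder exponent. For Matérn and self-similar fields, $s$ can be taken arbitrarily large, however small $\beta$ is. When $s>s^*$, our estimator agrees with the oracle DR-learner to first order. Second, we show that average effects can be estimated efficiently when $s>d/2$, and that this threshold is sharp.

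Several earlier results concern random nuisances. Ritov et al. (2014) prove that a posterior is root-$n$ consistent at prior-almost every parameter. Their result uses the true prior and presupposes a uniformly root-$n$ consistent estimator. Datta and Stein (2025) characterize when a regression slope between confounded Gaussian fields is consistently estimable, using local differences that require no covariance parameters. Giné and Nickl (2010) use a weaker, deterministic form of self-similarity to construct adaptive confidence bands. To our knowledge, no earlier estimator attains oracle rates for treatment effects at arbitrarily low nuisance smoothness under an unknown generator.

The estimator has classical ingredients. It starts from the cross-products of Mantel and Haenszel (1959), computed on nearby pairs as in Robins et al. (2008). Combining bandwidths to cancel known powers in a bias is the generalized jackknife (Schucany et al., 1971), which Honoré and Powell (2005) applied to pairwise differences. Extrapolation with unknown powers goes back to Shanks (1955), and our stable version uses the idea of fitting a filter to the data, as in Juditsky and Nemirovski (2009). The main new step is Lemma 2. It shows that the confounding and non-collapsibility bias produced by a *single realization* of a rough field can be extrapolated to below the sampling error.

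Section 2 defines the model and examines the DR-learner within it. Section 3 gives the estimators and main theorems, and Section 4 discusses them. All proofs are in the Supplementary Materials (Section 5).

## 2 Preliminaries and existing estimators

We observe $n$ independent copies of $Z=(X,T,Y)\sim P$, with $X\in[0,1]^d$ and $T,Y$ binary. Let $f_{ty}(x)$ be the joint density and $f_+=\sum_{t,y}f_{ty}$ the covariate density. Write $e(x)=P(T=1\mid X=x)$ and $p_t(x)=P(Y=1\mid T=t,X=x)$. The target $\theta$ is either
$$
OR=\frac{p_1(1-p_0)}{p_0(1-p_1)}\qquad\text{or}\qquad RR=\frac{p_1}{p_0}.
$$
We write $\mathbb P_n$ for the empirical measure and $C^\alpha$ for the Hölder space. The norm $\|\cdot\|_{L^k}$ always refers to a random variable.

### 2.1 The DR-learner

For a smooth contrast $\psi(p_1,p_0)$ and $\eta=(p_1,p_0,e)$, the pseudo-outcome is
$$
\varphi(Z;\eta)=\psi+\frac{T}{e}\,\frac{\partial\psi}{\partial p_1}(Y-p_1)+\frac{1-T}{1-e}\,\frac{\partial\psi}{\partial p_0}(Y-p_0),
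$$
with all functions evaluated at $X$. The DR-learner regresses $\varphi(Z;\hat\eta)$ on $X$. The *oracle* DR-learner uses $\varphi(Z)=\varphi(Z;\eta)$ with the true $\eta$.

For a function $A$ of $(T,Y)$, put $f_A=\sum_{t,y}A(t,y)f_{ty}$. Then $\theta=N_1/N_0$, where $N_i=f_{A_i}f_{B_i}$ and the indicators are as follows.

| | $A_1$ | $B_1$ | $A_0$ | $B_0$ |
|---|---|---|---|---|
| OR | $TY$ | $(1-T)(1-Y)$ | $T(1-Y)$ | $(1-T)Y$ |
| RR | $TY$ | $1-T$ | $T$ | $(1-T)Y$ |

In both cases, direct substitution gives
$$
A_1f_{B_1}+B_1f_{A_1}-\theta\,(A_0f_{B_0}+B_0f_{A_0})=\frac{N_0}{f_+}\,(\varphi-\theta). \tag{2}
$$

### 2.2 Randomly generated distributions

Fix $0<\beta<1$ and $2\beta\le s\le2\alpha$. Fix also an integer $q$, a constant $c_0>0$, constants $C_k$, and integers $r_k$. A generator draws a field $W$ and sets
$$
W(x)=\sum_{j\ge0}U_j(2^jx),\qquad f_{ty}(x)=\frac{\Phi_{ty}(x,W(x))}{\mathcal N}.
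$$
Here $\Phi$ is deterministic and $\mathcal N$ is the normalizing constant. The *layers* $U_j:\mathbb R^d\to\mathbb R^q$ are independent, centered random fields with smooth paths. The field is drawn once, and the data are i.i.d. given $W$. Unconditional expectations average over both.

Let $\kappa_{j,k}(u_1,\dots,u_k)$ be the joint cumulant tensor of $U_j(u_1),\dots,U_j(u_k)$. Let $\mathsf S$ be the shift on sequences, $(\mathsf Sv)_j=v_{j+1}$. The class $\mathcal G$ consists of all generators satisfying the following conditions for every $j\ge0$ and $k\ge2$.

- **(S1) Size.** $\sup_u\|\partial^aU_j(u)\|_{L^k}\le C_k2^{-\beta j}$ for $|a|\le k$.
- **(S2) Short-range dependence.** $|\kappa_{j,k}(u_1,\dots,u_k)|\le C_k2^{-2\beta j}(1+\max_{i,i'}|u_i-u_{i'}|)^{-d-1}$.
- **(S3) Scaling.** There are $z_{k,1},\dots,z_{k,r_k}\in[0,2^{-\beta}]$ and translation-invariant functions $\bar\kappa_{j,k}$ such that $\prod_i(\mathsf S-z_{k,i})$ annihilates the sequence $(\bar\kappa_{j,k})_{j\ge0}$, and
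$$
\|\kappa_{j,k}-\bar\kappa_{j,k}\|_{C^m}\le C_{k+m}2^{-sj}\quad\text{for every integer }m\ge0 .
$$
- **(S4) Link.** On $\mathbb R^d\times\mathbb R^q$ we have $c_0\le\Phi_{ty}\le1/c_0$, and $\sup_w\|\partial_w^b\Phi(\cdot,w)\|_{C^\alpha}\le C_{|b|}$ for every multi-index $b$.

Condition (S3) says that each cumulant is, up to an error $2^{-sj}$, a finite combination of powers of the scale, possibly with logarithmic factors. The powers, their coefficients, the laws of the layers and $\Phi$ are all unknown. The functions $f_+$, $e$, $p_0$ and $p_1$ may depend on the same components of $W$, so confounding can be present at every scale.

By (S1), $\|W(x)-W(y)\|_{L^k}\le C\sum_j2^{-\beta j}\min(1,2^j|x-y|)\le C|x-y|^\beta$. We use the continuous version of $W$. Condition (S4) then gives, for every $k$,
$$
\|f(x)-f(y)\|_{L^k}\le C|x-y|^\beta . \tag{3}
$$

**Proposition 1 (Examples).** *With suitable constants, (S1)–(S3) hold in the following cases.*

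**(i)** *With $s=2\beta$, for every field satisfying (S1) and (S2).*

**(ii)** *With any $s$, if $U_j=\operatorname{diag}(2^{-\beta_1j},\dots,2^{-\beta_qj})V_j$ with all $\beta_i\ge\beta$, where the $V_j$ are i.i.d. stationary fields of any law satisfying (S1) and (S2) at $j=0$. One can take $r_k=q^k$.*

**(iii)** *With any $s$, if the components of $W$ are independent Matérn fields, each with its own variance, range and smoothness $\nu_i\ge\beta$. One can take $r_2=q\lceil s/2\rceil$ and $r_k=0$ for $k>2$.*

For example, $\log f_+$, $\operatorname{logit}e$ and $\operatorname{logit}p_0$ may be bounded smooth transformations of linear combinations of the same Matérn fields, with $\operatorname{logit}p_1=\operatorname{logit}p_0+\log OR(x)$ and a smooth odds ratio. Taking $W=0$ gives the fixed distributions whose densities $f_{ty}$ are $\alpha$-Hölder.

Randomness of the distribution does not by itself help the DR-learner. Let $R(x;\hat\eta)$ be the conditional mean of its log OR pseudo-outcome at $x$, with $\hat\eta$ held fixed, minus $\log OR(x)$.

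**Proposition 2 (The quadratic remainder persists).** *In Proposition 1(ii), take $q=1$, $\beta_1=\beta$, and $V_j$ Gaussian with covariance $\exp(-|u-u'|^2)$. Let $X$ be uniform, $e=1/2$, and $\operatorname{logit}p_t=2t-1+\frac12\tanh W$, so that $\log OR\equiv2$. Suppose the true propensity score is used. Then all estimators $\hat p_0\in(0,0.4]$ and $\hat p_1\in[0.6,1)$ based on $n$ observations satisfy*
$$
E\int R(x;\hat\eta)\,dx\le-c\,n^{-2\beta/(2\beta+d)} .
$$

The stated ranges contain the true probabilities. A linear least-squares second stage with an intercept preserves the mean of the pseudo-outcomes, so it inherits this bias.

## 3 Novel estimators

We compute a simple statistic at several consecutive resolutions and extrapolate to infinite resolution. For $z\in[0,2^{-\beta}]^r$, define the filter
$$
\mathsf F_z=\prod_{i=1}^r\frac{\mathsf S-z_i}{1-z_i}.
$$
It preserves constants and removes geometric sequences with ratios $z_i$. Because the ratios are unknown, we choose the filter that makes the observed sequence flattest. Given $v=(v_0,\dots,v_{2r})$, minimize
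$$
\max_{0\le i\le r}|(\mathsf F_zv)_i-c|\qquad\text{over }z\in[0,2^{-\beta}]^r\text{ and }c\in\mathbb R .
$$
Let $\operatorname{Ex}(v)$ be the smallest $c$ that occurs in a minimizer.

### 3.1 Extrapolated Mantel–Haenszel learner for the conditional OR and RR

Let $\gamma\ge\alpha$, and let $\mathcal G_\gamma$ consist of the generators in $\mathcal G$ for which $\|\theta\|_{C^\gamma}\le C_\theta$ almost surely. Write $\rho=\rho(s)$.

If $s\le s^*$, set $\lambda=\rho d/s$. If $s>s^*$, fix any $\lambda$ with $\max\{s^*/s,\ d/(d+\beta)\}<\lambda<1$. Take a dyadic bandwidth $h\asymp n^{-\rho/\gamma}$ and an integer $\ell$ with $2^{\ell d}\asymp n^\lambda$.

For a weight function $g$ and indicators $A,B$, define
$$
\hat I_l(g;A,B)=\frac{2^{ld}}{n(n-1)}\sum_{i\ne i'}g(X_i)\,A(T_i,Y_i)\,B(T_{i'},Y_{i'})\,1\{|X_i-X_{i'}|_\infty\le2^{-l-1}\},
$$
$$
\hat I(g;A,B)=\operatorname{Ex}(\hat I_\ell,\dots,\hat I_{\ell+2r}).
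$$

Fix an interior point $x_0$ and a smooth probability density $K$ supported in $[-1,1]^d$. Put $K_h(x)=h^{-d}K((x-x_0)/h)$. Let $m_h(x)$ be the vector of monomials in $(x-x_0)/h$ of degree less than $\gamma$, with the constant first. Applying $\hat I$ entrywise, set
$$
\hat Q=\hat I(K_hm_hm_h^\top;A_0,B_0),\qquad \hat H=\hat I(K_hm_h;A_1,B_1).
$$
The estimator $\hat\theta(x_0)$ is the first coordinate of $\hat Q^{-1}\hat H$, truncated to $[0,2C_\theta]$. It is zero if $\hat Q$ is singular.

For comparison, let $\tilde\theta(x_0)$ be the oracle DR-learner whose second stage is local polynomial regression with the same kernel, degree and bandwidth.

**Theorem 1 (Minimax rate and oracle equivalence).** *Let $\theta\in\{OR,RR\}$. There is an integer $r$, depending only on the constants defining the class, for which the following hold. Constants are uniform over $x_0$ in compact subsets of $(0,1)^d$.*

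**(i) (Upper bound.)**
$$
\sup_{\mathcal G_\gamma}E\{\hat\theta(x_0)-\theta(x_0)\}^2\le Cn^{-2\rho(s)} .
$$

**(ii) (Lower bound.)** *If $1/c_0$, $C_\theta$ and each $C_k$ are large enough, then for all large $n$,*
$$
\inf_{\bar\theta}\sup_{\mathcal G_\gamma}E\{\bar\theta-\theta(x_0)\}^2\ge cn^{-2\rho(s)},
$$
*where the infimum is over all estimators.*

**(iii) (Oracle equivalence.)** *If $s>s^*$, then uniformly over $\mathcal G_\gamma$,*
$$
\hat\theta(x_0)-\tilde\theta(x_0)=o_P\big(n^{-\gamma/(2\gamma+d)}\big).
$$
*Moreover, for each generator in $\mathcal G_\gamma$, almost every generated distribution satisfies*
$$
\limsup_{n\to\infty}\ n^{2\gamma/(2\gamma+d)}\,E\big[\{\hat\theta(x_0)-\theta(x_0)\}^2\mid W\big]\le C .
$$

Section 5.3 contains the proof.

The roughness $\beta$ affects the tuning and the constants, but for a given $s$ it does not affect the rate. Consider $d=10$, $\gamma=5$ and $\beta=1/2$. The DR-learner in Proposition 2 has bias at least of order $n^{-1/11}$, and the Hölder rate is $n^{-1/7}$. For the fields in Proposition 1(ii) and (iii), the new estimator attains the oracle rate $n^{-1/4}$. Since $\theta$ is bounded away from zero, the results transfer to the log scale after truncating the estimator from below.

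### 3.2 Variants for average effects

Let $\Psi=\int\psi(p_1,p_0)f_+$, where $\psi$ is smooth on $(0,1)^2$. This includes the average treatment effect and the averages of $OR$, $RR$ and their logarithms. Here the conditional effect need not be smooth.

We have $\Psi=\int G(f)$, where
$$
G(f)=f_+\,\psi\!\left(\frac{f_{11}}{f_{10}+f_{11}},\frac{f_{01}}{f_{00}+f_{01}}\right).
$$
The function $G$ is homogeneous of degree one, and $\partial G/\partial f_{TY}$ evaluated at $f(X)$ equals $\varphi(Z)$. Let $\tilde G$ be smooth, compactly supported, and equal to $G$ near $[c_0^2/4,\,1/(4c_0^2)]^4$. This box contains the range of $f$.

Let $Q_l(x)$ be the cube of side $2^{-l}$ that has a corner at $x$ and extends toward the center of $[0,1]^d$ in every coordinate. From a subsample of size $m$, let $\hat f_l(x)$ be the $2\times2$ table of counts in $Q_l(x)$, multiplied by $2^{ld}/m$. The corresponding plug-in estimator is $\int\tilde G(\hat f_l)$.

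Fix $\lambda\in(0,1)$, take $2^{\ell d}\asymp n^\lambda$, and let $M_0=\lceil1/(1-\lambda)\rceil$. Discard a bounded number of observations so that $M_0!$ divides $n$. For $1\le i\le M_0$, split the sample into $i$ equal blocks and let $\bar\Psi_{l,i}$ be the mean of their plug-in estimators. Define
$$
\hat\Psi_l=\sum_{i=1}^{M_0}(-1)^{i-1}\binom{M_0}{i}\bar\Psi_{l,i},\qquad \hat\Psi=\operatorname{Ex}(\hat\Psi_\ell,\dots,\hat\Psi_{\ell+2r}).
$$
The first operation is a jackknife that removes sparse-table bias. The second removes the bias from incomplete stratification.

**Theorem 2 (Efficiency at every positive smoothness).** *Suppose $\alpha>d/2$.*

**(i) (Efficiency.)** *If $s>d/2$, there are $\lambda$ and $r$, depending only on the constants defining the class, such that*
$$
\sup_{\mathcal G}\ n\,E(\hat\Psi-\mathbb P_n\varphi)^2\to0 .
$$
*Thus $\hat\Psi$ is asymptotically linear with the efficient influence function $\varphi-\Psi$.*

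**(ii) (Sharpness.)** *Suppose $s<d/2$ and the constants are as in Theorem 1(ii). For the risk difference, $OR$, $RR$, $\log OR$ and $\log RR$, the minimax root mean squared error for $\Psi$ is at least $cn^{-2s/(2s+d)}$. In particular, root-$n$ estimation is impossible.*

Section 5.4 contains the proof.

## 4 Discussion

The usual lower bounds hide confounding at a single scale, just beyond what the sample can resolve. A generator with a large scaling index cannot do this, because its behavior at unresolved scales is determined by its behavior at resolved ones. The nuisance functions remain hard to estimate, but their aggregate effect on the target becomes predictable. Theorems 1 and 2 identify how much regularity across scales this requires.

The results also bear on simulation design. A study that draws rough nuisances from Matérn processes can reveal the bias of particular learners. However, lowering the Matérn smoothness never changes the best attainable rate, even when the hyperparameters are hidden from the analyst.

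There are several limitations.

- The guarantees hold on average over a generator, or for almost every draw. They cannot hold uniformly over a $\beta$-Hölder ball.
- The filter length and constants grow rapidly as $\beta$ decreases, and we make no claim about moderate sample sizes.
- The tuning uses the constants defining the class, including $\gamma$ and lower bounds on the smoothness and the scaling index.
- The covariate density must belong to the model. It may be very rough and dependent on the other nuisances, but an arbitrary bounded density is not covered.

## 5 Supplementary Materials

Throughout, $n$ is large and constants are uniform over the class.

### 5.1 Two lemmas on extrapolation

**Lemma 1 (Stability).** *Let $\Lambda=\{(1+2^{-\beta})/(1-2^{-\beta})\}^r$. For every $v$, $c$ and $z\in[0,2^{-\beta}]^r$,*
$$
|\operatorname{Ex}(v)-c|\le2\Lambda\max_{0\le i\le r}|(\mathsf F_zv)_i-c| .
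$$

*Proof.* Let $\tau$ be the maximum on the right, and let $(\hat z,\hat c)$ be the selected minimizer. Its objective value is at most $\tau$. The coefficients of each filter sum to one, and their absolute values sum to at most $\Lambda$. Hence $(\mathsf F_{\hat z}\mathsf F_zv)_0$ is within $\Lambda\tau$ of $c$, and $(\mathsf F_z\mathsf F_{\hat z}v)_0$ is within $\Lambda\tau$ of $\hat c$. The filters commute, so these two numbers are equal. ∎

**Lemma 2 (Extrapolation for a realized field).** *Fix $\epsilon\in(0,1)$, and put $L=\lfloor(1-\epsilon)\ell\rfloor$ and $D=\lceil s/\epsilon\rceil$. There is an $r$, depending only on $\epsilon$ and the class, such that each generator has a vector $z\in[0,2^{-\beta}]^r$, independent of $\ell$, with the following property.*

*Let $J\ge L$, $u_0=0$, and $u_1,\dots,u_k\in[-1,1]^d$. Let $g_0,\dots,g_k$ be deterministic functions such that, for all multi-indices $a,b$,*
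$$
|\partial_w^bg_0(x,w)|\le C'_b\,\omega(x),\qquad|\partial_x^a\partial_w^bg_i(x,w)|\le C'_{a,b}\,2^{J|a|}\quad(i\ge1).
$$
*For $\ell\le l\le\infty$, write $x_i=x+2^{-l}u_i$ and $I_l=\int\prod_{i=0}^kg_i(x_i,W(x_i))\,dx$. Then for every finite $l\ge\ell$,*
$$
\|(\mathsf F_zI)_l-I_\infty\|_{L^2}\le C\,2^{-L(\beta+d/2)}\Big(\int\omega^2\Big)^{1/2}+C\big(2^{-s\ell}+2^{-D(\ell-J)_+}\big)\int\omega .
$$
*The constant $C$ may depend on $k$, $\epsilon$ and the constants $C'$, but not on $J$, $\ell$ or the $u_i$.*

*Proof.* If $J>\ell$, the claim follows from $|I_l|\le C\int\omega$. Assume $J\le\ell$.

**Step 1 (freeze the coarse scales).** Write $W=W^c+W^f$, where $W^c$ contains the layers $j\le L$. The two parts are independent. By (S1), for every $m$,
$$
\|W^f(x)\|_{L^m}\le C2^{-\beta L},\qquad\|\partial^aW^c(x)\|_{L^m}\le C2^{L|a|}. \tag{4}
$$
Choose $M$ with $M\beta(1-\epsilon)\ge s$. Expand the integrand in $W^f(x_0),\dots,W^f(x_k)$ to total degree $M-1$. For all $l\le\infty$, this gives
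$$
I_l=\sum_{|b|<M}\int\Gamma_{b,l}(x)\,\Pi_{b,l}(x)\,dx+O_{L^2}\Big(2^{-s\ell}\int\omega\Big),
$$
where $b=(b_0,\dots,b_k)$ and
$$
\Gamma_{b,l}(x)=\prod_i\frac{\partial_w^{b_i}g_i(x_i,W^c(x_i))}{b_i!},\qquad\Pi_{b,l}(x)=\prod_iW^f(x_i)^{b_i}.
$$
Note that $|\Gamma_{b,l}|\le C\omega$.

**Step 2 (average the fine scales).** By the moment–cumulant formula, $\operatorname{Cov}\{\Pi_{b,l}(x),\Pi_{b,l}(y)\}$ is a finite sum of products of cumulants of $W^f$. All these cumulants are bounded. Each product contains one that involves both a point $x_i$ and a point $y_{i'}$.

Cumulants add over independent layers, and $2^L|x_i-x|\le\sqrt d$. Condition (S2) therefore gives
$$
|\operatorname{Cov}\{\Pi_{b,l}(x),\Pi_{b,l}(y)\}|\le C2^{-2\beta L}(1+2^L|x-y|)^{-d-1}.
$$
Condition on $W^c$ and use $2\omega(x)\omega(y)\le\omega(x)^2+\omega(y)^2$. We obtain, for all $l\le\infty$,
$$
E\Big\{\int\Gamma_{b,l}\,(\Pi_{b,l}-E\Pi_{b,l})\Big\}^2\le C2^{-L(2\beta+d)}\int\omega^2 .
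$$
It remains to filter the sequences $\Gamma_{b,l}(x)\,E\Pi_{b,l}(x)$.

**Step 3 (an algebra of sequences).** Call a product of boundedly many factors $\mathsf S-z$ *admissible* if each $z$ lies in $[0,2^{-\beta}]$ and depends only on the generator and $\epsilon$. Call a uniformly bounded sequence $(v_l)_{\ell\le l\le\infty}$ *regular* if
$$
v_l=v_\infty+w_l+O(2^{-s\ell})\quad\text{uniformly in finite }l\ge\ell,
$$
where $w$ is annihilated by an admissible operator. We use two facts.

First, sums and products of regular sequences are regular. For sums, multiply the annihilating operators. For products, suppose $\prod_i(\mathsf S-z_i)$ annihilates $w$ and $\prod_{i'}(\mathsf S-z'_{i'})$ annihilates $w'$. Then $\prod_{i,i'}(\mathsf S-z_iz'_{i'})$ annihilates $ww'$, by the Cayley–Hamilton theorem applied to the Kronecker product of the companion matrices.

Second, if $v$ is bounded and an admissible operator maps $v-v_\infty$ to $O(2^{-s\ell})$, then $v$ is regular. Indeed, the solution of $(\mathsf S-z)y=y'$ with $y_\ell=0$ satisfies $\sup|y|\le\sup|y'|/(1-z)$. Applying this to one factor at a time produces a correction of size $O(2^{-s\ell})$, after which the annihilation is exact.

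Since $\beta<1$, the operator $\mathsf T=\prod_{m=1}^{D-1}(\mathsf S-2^{-m})$ is admissible. It annihilates polynomials in $2^{-l}$ that have degree less than $D$ and no constant term.

**Step 4 (the fine-scale moments are regular).** Consider a cumulant of $W^f$ of order $m$, with $2\le m<M$, at points chosen from $x_0,\dots,x_k$. Suppress $m$ and the tensor indices. The cumulant equals
$$
\sum_{j>L}\kappa_j(2^jx+2^{j-l}u),
$$
where $u$ lists the corresponding $u_i$ and $2^jx$ is added to each of them. Write $\kappa_j=\bar\kappa_j+\delta_j$ as in (S3). By (S1) and (S3), the derivatives of $\bar\kappa_j$ of any fixed order are bounded by a summable sequence in $j$.

For the error part, consider $\delta_j(2^jx+2^{j-l}u)-\delta_j(2^jx)$. The terms with $j>\ell$ sum to $O(2^{-s\ell})$. For $j\le\ell$, Taylor's theorem gives a polynomial annihilated by $\mathsf T$ and a remainder $O(2^{-sj}2^{(j-\ell)D})$. These remainders sum to $O(2^{-s\ell})$ because $D>s$. Hence the error part is regular.

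For the main part, translation invariance removes $x$. Put
$$
d_j(t)=\bar\kappa_j(tu)-\bar\kappa_j(0),\qquad v_l=\sum_{j>L}d_j(2^{j-l}),\qquad v_\infty=0 .
$$
Let $\sum_ia_i\mathsf S^i$ be the operator in (S3). Reindexing gives
$$
\sum_ia_iv_{l+i}=\sum_{j>L}\sum_ia_i\,d_{j+i}(2^{j-l})+\sum_ia_i\sum_{j=L+1}^{L+i}d_j(2^{j-l-i}).
$$
The first sum vanishes by (S3). The second has boundedly many terms, each with argument at most $2^{L-l}$. By Taylor's theorem, it is a polynomial annihilated by $\mathsf T$ plus $O(2^{(L-\ell)D})=O(2^{-s\ell})$. The second fact in Step 3 shows that $v$ is regular.

Thus every such cumulant is regular. So is $E\Pi_{b,l}(x)$, which is a polynomial in them. The operators involved do not depend on $x$, $k$ or the $u_i$.

**Step 5 (conclusion).** View $\Gamma_{b,l}(x)$ as a function of $t=2^{-l}$. The factor involving $g_0$ does not depend on $t$. By the chain rule, (4) and $J\ge L$, the $D$th derivative in $t$ has $L^2$ norm at most $C\omega(x)2^{JD}$.

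Hence $\Gamma_{b,l}-\Gamma_{b,\infty}$ is a random polynomial annihilated by $\mathsf T$, plus $O_{L^2}(\omega(x)2^{(J-\ell)D})$. Multiply this expansion by that of Step 4. By the first fact in Step 3, a single admissible operator maps every sequence
$$
\Gamma_{b,l}\,E\Pi_{b,l}-\Gamma_{b,\infty}\,E\Pi_{b,\infty}
$$
to $O_{L^2}\{\omega(x)(2^{-s\ell}+2^{(J-\ell)D})\}$.

Pad this operator with factors $\mathsf S$ so that its degree $r$ is common to the class, and normalize it to obtain $\mathsf F_z$. Integrating over $x$ and adding the errors from Steps 1 and 2 completes the proof. ∎

We also need a standard decomposition of $\Phi$. Let $\Phi_J$ be its convolution in $x$, at scale $2^{-J}$, with a smooth compactly supported kernel that integrates to one and has vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Put $\Phi^{(L)}=\Phi_L$, and $\Phi^{(J)}=\Phi_J-\Phi_{J-1}$ for $J>L$. Then (S4) gives
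$$
\Phi=\sum_{J\ge L}\Phi^{(J)},\qquad|\partial_x^a\partial_w^b\Phi^{(J)}|\le C\sigma_J2^{J|a|}, \tag{5}
$$
where $\sigma_L=1$ and $\sigma_J=2^{-\alpha J}$ for $J>L$.

### 5.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For (i), take $\bar\kappa=0$. By (S1), every derivative of $\kappa_{j,k}$ is $O(2^{-k\beta j})$.

For (ii), each of the $q^k$ entries of $\kappa_{j,k}$ is translation invariant and exactly geometric in $j$, with ratio at most $2^{-k\beta}$. Take $\bar\kappa=\kappa$.

For (iii), the Matérn covariance with smoothness $\nu$ and inverse range $a$ is proportional to
$$
\int_0^\infty t^{\nu-1}e^{-a^2t}e^{-|x|^2/(4t)}\,dt .
$$
Assign $t>1$ to layer $0$, and $4^{-j}<t\le4^{1-j}$ to layer $j\ge1$. For $j\ge1$, the Gaussian layer $U_j$ then has covariance proportional to
$$
4^{-\nu j}\int_1^4t^{\nu-1}\exp(-a^24^{-j}t)\,e^{-|u|^2/(4t)}\,dt .
$$
This gives (S1) and (S2). Expand $\exp(-a^24^{-j}t)$ to $\lceil s/2\rceil$ terms. The terms are geometric in $j$ with ratios $4^{-\nu-m}$, and the remainder is $O(2^{-sj})$ together with all its derivatives.

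Layer $0$ has a smooth, exponentially decaying covariance and is absorbed into the constants. Cumulants of order greater than two vanish. ∎

*Proof of Proposition 2.* Let $g=\operatorname{logit}$. With the true propensity score, Taylor's theorem gives
$$
R=-\tfrac12g''(\bar p_1)(p_1-\hat p_1)^2+\tfrac12g''(\bar p_0)(p_0-\hat p_0)^2,
$$
where $\bar p_0\le0.4$ and $\bar p_1\ge0.6$. Since $g''(p)=(2p-1)/\{p(1-p)\}^2$, we have $R\le-(p_0-\hat p_0)^2$.

Fix $x$ and $j$, and let $\xi=V_j(2^jx)\sim N(0,1)$. Then
$$
W(y)=W^\perp(y)+2^{-\beta j}\exp(-4^j|y-x|^2)\,\xi,
$$
with $W^\perp$ independent of $\xi$. Given $W^\perp$, the Fisher information about $\xi$ in the sample is at most $Cn2^{-j(2\beta+d)}$. Also, $E\{\partial p_0(x)/\partial\xi\}=c'2^{-\beta j}$, where $c'>0$ depends on neither $x$ nor $j$.

The van Trees inequality (Gill and Levit, 1995), applied given $W^\perp$ and followed by Jensen's inequality, yields
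$$
E\{\hat p_0(x)-p_0(x)\}^2\ge\frac{c'^2\,2^{-2\beta j}}{1+Cn2^{-j(2\beta+d)}} .
$$
Choose $2^{j(2\beta+d)}\asymp n$ and integrate over $x$. ∎

### 5.3 Proof of Theorem 1

Apply Lemma 2 with $\epsilon=\beta/(2\beta+d)$, which fixes $r$. For either choice of $\lambda$, we have $\lambda\ge\rho d/s$ and $\lambda>d/(d+\beta)$. Consequently,
$$
2^{-L}=o(n^{-1/(2\beta+d)})=o(h),\qquad2^{-L(\beta+d/2)}\le Cn^{-1/2-c}\quad\text{for some }c>0. \tag{6}
$$

**Proof of (i).** Let $g$ be an entry of $K_hm_h$ or $K_hm_hm_h^\top$, and let $(A,B)$ be the corresponding pair of indicators. Define
$$
I_l=E(\hat I_l\mid W)=\int_{[-1/2,1/2]^d}\int g(x)f_A(x)f_B(x+2^{-l}u)\,dx\,du,\qquad I_\infty=\int gf_Af_B .
$$

**Step 1 (bias).** Factor out $\mathcal N^{-2}$, which is bounded and does not depend on $l$. Expand both copies of $\Phi$ using (5), and consider the term containing $\Phi_A^{(J)}$ and $\Phi_B^{(J')}$. Put $\omega(x)=h^{-d}1\{|x-x_0|_\infty\le2h\}$.

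If $J\ge J'$, apply Lemma 2 with
$$
g_0=g\,\Phi_A^{(J)}/\sigma_J,\qquad g_1=\Phi_B^{(J')}/\sigma_{J'} .
$$
If $J<J'$, first substitute $y=x+2^{-l}u$. Then apply the lemma with shift $-u$ and
$$
g_0=\omega\,\Phi_B^{(J')}/\sigma_{J'},\qquad g_1=h^dg\,\Phi_A^{(J)}/\sigma_J .
$$
By (6), $g_1$ satisfies the derivative bounds with index $\min(J,J')$ in both cases.

We have $\sum\sigma_J\sigma_{J'}\le C$. Since $2\alpha\ge s$ and $D>s$,
$$
\sum_{L\le J\le J'}\sigma_J\sigma_{J'}2^{-D(\ell-J)_+}\le C2^{-D(\ell-L)}+C\sum_{J>L}2^{-sJ}2^{-D(\ell-J)_+}\le C2^{-s\ell}.
$$
Summing the bounds and integrating over $u$ gives
$$
\|(\mathsf F_zI)_l-I_\infty\|_{L^2}\le C\{2^{-s\ell}+n^{-c}(nh^d)^{-1/2}\}. \tag{7}
$$

**Step 2 (sampling error).** Condition on $W$, and let $\ell\le l\le\ell+2r$. In the Hoeffding decomposition of $\hat I_l-I_l$, the degenerate part has variance at most $C2^{\ell d}/(n^2h^d)$. The linear part is
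$$
(\mathbb P_n-P)\{Ag\,(f_B*k_l)+B\,((gf_A)*k_l)\},
$$
where $k_l$ is the uniform density on $2^{-l}[-1/2,1/2]^d$. Its conditional variance is at most $C/(nh^d)$.

Let $\mathbb L=(\mathbb P_n-P)\{g(Af_B+Bf_A)\}$. By (3), the linear part differs from $\mathbb L$ by at most $C(nh^d)^{-1/2}(2^{-\beta\ell}+2^{-\ell}/h)$ in unconditional $L^2$ norm.

**Step 3 (extrapolation).** The variable $\mathbb L$ does not depend on $l$, so every filter preserves it. Apply Lemma 1 with the constant $I_\infty+\mathbb L$. This gives
$$
\|\hat I-I_\infty-\mathbb L\|_{L^2}\le C\Big\{2^{-s\ell}+\frac{2^{\ell d/2}}{nh^{d/2}}\Big\}+o\{(nh^d)^{-1/2}\}. \tag{8}
$$
By (1), $(nh^d)^{-1/2}\le Cn^{-\rho}$. If $s\le s^*$, both terms in the first braces have order $n^{-\rho}$, because $\rho(2+d/\gamma+d/s)=2$. If $s>s^*$, both are polynomially smaller than $n^{-\rho}$, because $s^*/s<\lambda<1$. In either case, $\|\hat I-I_\infty\|_{L^2}\le Cn^{-\rho}$.

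**Step 4 (local polynomial inversion).** Put $Q=\int K_hm_hm_h^\top N_0$ and $H=\int K_hm_hN_1$. The smallest eigenvalue of $Q$ is at least a constant $c_1>0$.

Let $\theta_h=m_h^\top\vartheta$ be the Taylor polynomial of $\theta$ at $x_0$. Then $|\vartheta|\le C$. Since $N_1=\theta N_0$, we also have $|H-Q\vartheta|\le Ch^\gamma$. If $\|\hat Q-Q\|\le c_1/2$, it follows that
$$
|\hat\theta(x_0)-\theta(x_0)|\le C\{h^\gamma+\|\hat Q-Q\|+|\hat H-H|\}. \tag{9}
$$
Otherwise (9) holds because the estimator is truncated. Combining (9) with Step 3 proves (i).

**Proof of (ii).** We adapt the mixture construction of Robins et al. (2009) and Kennedy et al. (2024). As in Aronow and Lopatto (2026), we use overlapping bumps whose squares sum to one.

Let $\tau=n^{-\rho}$ and, in this part only, $h=\tau^{1/\gamma}$. Let $\zeta(x)=\zeta_0((x-x_0)/h)$, where $\zeta_0$ is smooth, supported in $[-1,1]^d$, and equal to one at zero. Write $\tilde t=2t-1$ and $\tilde y=2y-1$.

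The first generator has $W=0$ and density
$$
f^0_{ty}=\tfrac14(1+\tilde t\tilde y\,\tau\zeta^2).
$$
Here $RR=(1+\tau\zeta^2)/(1-\tau\zeta^2)$ and $OR=RR^2$. The $C^\gamma$ norm of $\tau\zeta^2$ is bounded, so this generator belongs to $\mathcal G_\gamma$. It has $\theta(x_0)\ge1+2\tau$.

It suffices to find a second generator with $\theta\equiv1$ such that the $\chi^2$ divergence between the two laws of the data is bounded. The two-point bound (Tsybakov, 2009, Theorem 2.2) then gives a minimax risk of at least $c\tau^2$.

If $s\ge s^*$, take $f\equiv1/4$. Then $1+\chi^2\le(1+C\tau^2h^d)^n\le C'$.

If $s<s^*$, choose $j$ with $\tau\le2^{-sj}<2^s\tau$. Since $s<\gamma$, we have $2^{-j}\le Ch$. Let $b$ be smooth and supported in $[-1,1]^d$, with $\sum_{i\in\mathbb Z^d}b(u-i)^2=1$. With independent uniform signs $\xi_i$, set
$$
W(x)=\sqrt\tau\,\zeta(x)\sum_i\xi_i\,b(2^jx-i),\qquad f_{ty}=\tfrac14(1+\tilde tW)(1+\tilde yW).
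$$
The link can be extended from $|w|\le1/2$ so as to satisfy (S4). The only nonzero layer has a bounded range of dependence, and all its derivatives are $O(2^{-sj/2})$. Since $s\ge2\beta$, conditions (S1)–(S3) hold with $\bar\kappa=0$.

Under this generator $T$ and $Y$ are independent given $X$ and $W$, so $\theta\equiv1$. Moreover, $Ef=f^0$. For an independent copy $f'$ of $f$,
$$
1+\chi^2=E(1+\Delta)^n\le Ee^{n\Delta},\qquad\Delta=\int\sum_{t,y}\frac{(f_{ty}-f^0_{ty})(f'_{ty}-f^0_{ty})}{f^0_{ty}} .
$$
Split the integral over dyadic cubes of side $2^{-j}$. At most $C(2^jh)^d$ pieces are nonzero. Each is centered and bounded by $C\tau2^{-jd}$.

Pieces whose cube indices agree modulo $2$ use disjoint sets of signs, so they are independent. Hölder's inequality over the $2^d$ residue classes and Hoeffding's lemma give
$$
Ee^{n\Delta}\le\exp(Cn^2\tau^2h^d2^{-jd})\le\exp(C'n^2\tau^{2+d/\gamma+d/s})=e^{C'} .
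$$
This proves (ii).

**Proof of (iii).** Now $h^\gamma\asymp(nh^d)^{-1/2}\asymp n^{-\rho}$, and the right side of (8) is $o(n^{-\rho})$. Apply (8) entrywise. Replace $\theta_h$ by $\theta$ in the empirical term, at a cost of $O_P(n^{-\rho}h^\gamma)$, and use (2). We obtain
$$
\hat H-\hat Q\vartheta=\int K_hm_hN_0(\theta-\theta_h)+\mathbb P_n\Big\{K_hm_h\frac{N_0}{f_+}(\varphi-\theta)\Big\}+o_P(n^{-\rho}).
$$
The variable $\varphi-\theta$ has mean zero given $X$ and $W$. By (3), replacing $N_0$ and $f_+$ by their values at $x_0$ therefore costs $O_P(n^{-\rho}h^\beta)$. Hence
$$
\hat H-\hat Q\vartheta=N_0(x_0)\,\Xi+o_P(n^{-\rho}),\qquad\hat Q=N_0(x_0)\,\Omega+o_P(1),
$$
where $\Omega=\int K_hm_hm_h^\top$ is a fixed positive definite matrix and
$$
\Xi=\int K_hm_h(\theta-\theta_h)+\frac{\mathbb P_n\{K_hm_h(\varphi-\theta)\}}{f_+(x_0)}=O_P(n^{-\rho}).
$$
The same estimates applied to the oracle give
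$$
\mathbb P_n\{K_hm_h(\varphi-\theta_h)\}=f_+(x_0)\,\Xi+o_P(n^{-\rho}),\qquad\mathbb P_n(K_hm_hm_h^\top)=f_+(x_0)\,\Omega+o_P(1).
$$
Thus both estimation errors equal the first coordinate of $\Omega^{-1}\Xi$, up to $o_P(n^{-\rho})$. The truncation is inactive with probability tending to one.

For the almost sure statement, let $\mathcal B_n$ be the sum of $|(\mathsf F_zI)_l-I_\infty|$ over all entries $g$ and all $\ell\le l\le\ell+r$. Lemma 1, (9) and the conditional variance bounds in Step 2 give
$$
E[\{\hat\theta(x_0)-\theta(x_0)\}^2\mid W]\le C(n^{-2\rho}+\mathcal B_n^2).
$$
By (7), $E(n^\rho\mathcal B_n)^2\le Cn^{-c'}$ for some $c'>0$. The variable $\mathcal B_n$ depends on $n$ only through $(h,\ell)$, which takes boundedly many values for $2^m\le n<2^{m+1}$. Summing over $m$ shows that $n^\rho\mathcal B_n\to0$ almost surely. ∎

### 5.4 Proof of Theorem 2

**Proof of (i).** Choose $\epsilon,\lambda\in(0,1)$ such that
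$$
(1-\epsilon)\lambda\min\{s,\ \alpha,\ \beta+d/2\}>d/2, \tag{10}
$$
and take $r$ from Lemma 2. Let $f_l(x)$ be the mean of $f$ over $Q_l(x)$. Put $\Psi_l=\int G(f_l)$ and $\Psi_\infty=\Psi$.

**Step 1 (sparse-table bias).** Condition on $W$. Take a block of size $m=n/i$ and put $t=2^{ld}/m\asymp n^{\lambda-1}$.

The counts are multinomial. A cumulant of $\hat f_l(x)$ of order $k\ge2$ is therefore $O(1/n)$ if it involves different cells of the table. If it involves a single cell, it is $t^{k-1}$ times that entry of $f_l(x)$, plus $O(1/n)$. Expanding $\tilde G$ to degree $2M_0-1$ gives
$$
E\{\tilde G(\hat f_l(x))\mid W\}=G(f_l(x))+\sum_{k=1}^{M_0-1}c_k(f_l(x))\,t^k+O(t^{M_0}+1/n),
$$
where the functions $c_k$ do not depend on $i$.

The jackknife weights sum to one and annihilate $i,i^2,\dots,i^{M_0-1}$. Since $t$ is proportional to $i$,
$$
E(\hat\Psi_l\mid W)=\Psi_l+O(1/n).
$$

**Step 2 (linearization).** For the same block, let $S=\int\tilde G(\hat f_l)-m^{-1}\sum_k\varphi(Z_k)$. Delete observation $k$ while keeping the divisor $m$. This changes $S$ by
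$$
\frac1m\Big\{2^{ld}\int1\{X_k\in Q_l(x)\}\,\frac{\partial\tilde G}{\partial f_{T_kY_k}}(\tilde f(x))\,dx-\varphi(Z_k)\Big\},
$$
where $\tilde f(x)$ is within $t$ of the table computed without observation $k$.

The total weight $2^{ld}\int1\{X_k\in Q_l(x)\}\,dx$ is at most $2^d$. It equals one unless some coordinate of $X_k$ is within $2^{-l}$ of $0$, $1/2$ or $1$, an event of probability $O(2^{-l})$.

Given $W$, the reduced table is independent of $Z_k$ and has mean squared distance $O(t)$ from $f_l(x)$. Together with (3), this shows that the expression in braces has unconditional second moment $O(t+2^{-2\beta l}+2^{-l})=o(1)$.

The Efron–Stein inequality now gives $E\operatorname{Var}(S\mid W)=o(1/n)$. Combining the blocks with Step 1, we obtain
$$
\hat\Psi_l=\Psi_l+(\mathbb P_n-P)\varphi+o_{L^2}(n^{-1/2}),\qquad\ell\le l\le\ell+2r. \tag{11}
$$

**Step 3 (stratification bias).** Let $F(x)=\Phi(x,W(x))$, let $F_l(x)$ be its mean over $Q_l(x)$, and put $F_\infty=F$. By homogeneity, $\Psi_l=\mathcal N^{-1}\int G(F_l)$.

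Replace $G(F_l(x))$ by its Taylor polynomial at $F(x)$ of degree $\lceil s/\beta\rceil$. By (3), the error is $O_{L^2}(2^{-s\ell})$. The result is a polynomial in $F_l(x)$ whose coefficients have the form $g_0(x,W(x))$, with bounded derivatives in $w$.

Inside $F_l$, for every $l\le\infty$, replace $\Phi$ by $\Phi^{(L)}$. By (5), this costs $O(2^{-\alpha L})$.

Split $[0,1]^d$ into the $2^d$ subcubes on which the orientation of $Q_l(x)$ is constant. On each subcube, the integral of each monomial is an average over $u_1,\dots,u_k$ of integrals covered by Lemma 2, with $J=L$ and $\omega$ the indicator of the subcube. By (10),
$$
\|(\mathsf F_z\Psi)_l-\Psi\|_{L^2}\le C\{2^{-L(\beta+d/2)}+2^{-s\ell}+2^{-\alpha L}\}=o(n^{-1/2}).
$$
Finally, $P\varphi=\Psi$. Apply Lemma 1 with the constant $\mathbb P_n\varphi$ and use (11). This proves (i).

**Proof of (ii).** Use the mixture construction in the proof of Theorem 1(ii), with $\zeta\equiv1$ and $\tau=n^{-2s/(2s+d)}$. Neither link depends on $x$, so both generators belong to $\mathcal G$ for every $\alpha$.

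The same calculation gives $1+\chi^2\le\exp(Cn^2\tau^{2+d/s})=e^C$. For each listed contrast, $\Psi$ is nonrandom under each generator, and its two values differ by at least $\tau$. The two-point bound completes the proof. ∎
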